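# Censorship Resistance from Anonymous Decoy Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block proposer chooses which bids reach an on-chain auction. Fox, Pai and Resnick showed that a bidder who bribes the proposer can deprive the seller of nearly all revenue, and the usual remedies add blocks, proposers or committees. We show that one block with one bribable proposer is enough, provided that sealed bids are also anonymous. The seller hides decoys among the bids, and the contract cancels the sale if a decoy is missing. With $n$ honest bidders and independent uniform values, a single decoy and a payment of $1/n$ to the proposer restore the second-price outcome in equilibrium.

We prove matching lower bounds for single-block protocols that anyone may join and in which the contract never charges a player more than the value of what they receive. If each honest bidder may send $L$ messages and the seller $D$, the largest fraction of second-price revenue that can be guaranteed, over all $n$ and all joint distributions of private values, is exactly $1-1/\binom{L+D}{L}$. With one message per honest bidder and i.i.d. regular values, Myerson's optimal revenue is attainable in a symmetric equilibrium if and only if $D\ge n(1-q)/q$, where $q$ is the probability that a value falls below the optimal reserve.

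## 1. Introduction

An auction contract can act only on the bids that appear in a block. Fox, Pai and Resnick (2023), henceforth FPR, study a second-price auction in which one bidder may pay the proposer to leave out the others. The $n$ honest bidders defend themselves with tips. In the equilibrium that FPR construct for uniform values and no reserve, this defense fails. The seller's revenue tends to zero as $n$ grows, and positive tips disclose the sealed bids. FPR argue that cryptography will not readily help unless consensus is changed to bind the proposer.

This paper asks how much can be done with consensus left as it is. We start from a feature of FPR's model: the briber selects his victims by looking only at tips. Suppose that nothing else about a sealed message is visible, including its sender. The seller can then submit *decoys* that look like bids, and commit to cancel the sale unless every decoy is included. The proposer receives a small *bonus* when they all are. A briber who wants to remove his rivals must now guess which messages are theirs.

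A single decoy does a great deal. With uniform values, one decoy and a bonus of $1/n$ support an equilibrium with truthful bids, no tips and no censorship. The seller's net revenue then tends to one. The bonus needed with one decoy tends to zero for every fixed distribution of i.i.d. values on $[0,1]$. For correlated values, bidders can also send several separately sealed copies of their bids, which makes the required bonus exponentially small.

We then bound what any single-block protocol can achieve. We allow arbitrary auction formats, but require that anyone can participate and that no player risks a charge from the contract above the value of what they receive. There are three results.

1. With $L$ messages per honest bidder and $D$ for the seller, the best worst-case fraction of second-price revenue is exactly $1-1/\binom{L+D}{L}$. One message each gives one half, and seven each give more than $99.97\%$ (Corollary 2).
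2. With i.i.d. regular values and one message per honest bidder, a symmetric equilibrium can deliver Myerson's optimal revenue if and only if $D\ge n(1-q)/q$. Here $q$ is the probability that a value is below the optimal reserve. For uniform values the threshold is $D=n$ (Proposition 6).
3. With uniform values, one message per honest bidder and symmetric equilibria, the revenue that must be given up for an efficient allocation is $(1+o(1))/n$ when $D=1$. For fixed $D$ and large $n$ it is $e^{-D+O(\sqrt D)}/n$ (Proposition 7).

Our constructions keep FPR's threat model of one profit-seeking bidder who deals with the proposer. They add anonymity, which we partly relax in Section 5.3. They do not stop an adversary whose aim is to cancel the sale.

## 2. Related Literature

The closest work is FPR, who restore the auction with many consecutive blocks or with concurrent proposers and conditional tips. Berger et al. (2025), Stouka, Ma and Thiery (2025) and Saraf et al. (2026) study the cost of bribing several parties who can each include a transaction. Garimidi, Neu and Resnick (2025) identify *selective* censorship as an obstacle to single-block auctions and remove it with a multiple-proposer protocol. Alpos et al. (2026) use a timestamping committee and inclusion lists, and also assume an anonymous broadcast channel. Babel et al. (2026) note that encryption alone does not prevent censorship, since a proposer can drop a ciphertext unread. Our guarantee rests on incentives and is narrower than those of these protocols, but it needs no second party with the power to include bids.

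Liu et al. (2026) show that, against a monopolist intermediary who controls which bids are forwarded, a seller can do no better than a posted price. Their intermediary commits to an auction of its own, and their seller plants no messages. Our results therefore do not contradict theirs. Their argument that the censor can present whichever bid profile is cheapest is related to our lower bounds, in which he must first guess which messages to replace.

Planting messages to detect deletion is an established idea in anonymous communication. Examples are the heartbeat traffic of Danezis and Sassaman (2003), the trip wires of Khazaei, Moran and Wikström (2012), who also replicate inputs, and the trap messages of Kwon et al. (2017). Buterin (2015) discusses using timelock encryption to make censorship an all-or-nothing choice. We borrow these ideas. Our contribution is their equilibrium analysis in auctions, together with the lower bounds.

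## 3. Formalizing Unnoticed Censorship

FPR treat a blockchain as a public bulletin board. We make explicit what the proposer sees before writing to it.

**Definition 1 (Anonymous Bulletin Board).** An *envelope* has sealed contents and a public tip $t\ge0$, which its sender pays to the proposer if it is included. Submitted envelopes are arranged in uniformly random order. The proposer and any briber see only the resulting list of tips. The proposer may delete envelopes and add new ones. Once the block is fixed, its envelopes are opened automatically.

Like FPR, we idealize the sealing and ignore congestion and base fees. Timed commitments are one way to force envelopes open (Tyagi et al., 2023).

The seller submits $D\ge1$ untipped decoys. She places a sealed list of them in the contract when she announces the auction, and the list is opened with the block. There is an *alarm* if a listed decoy is missing. Each bid is sent in $L\ge1$ separately sealed copies, which share a serial number so that the bid is counted once. Throughout,

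$$C=\binom{L+D}{L}.$$

**Lemma 1.** *Fix an untipped bid and any set of positions to be deleted. Let $A$ be the event of an alarm. Let $E$ be the event that every copy of the bid is deleted and there is no alarm. Then*

$$\Pr[E]\le \frac{\Pr[A\cup E]}{C},\qquad\text{equivalently}\qquad \Pr[A]\ge(C-1)\Pr[E].$$

*Proof.* Condition on the set of $L+D$ positions occupied by the copies and the decoys together. The copies form a uniformly random $L$-subset of this set. If exactly $L$ of these positions are deleted, then $A\cup E$ is certain and $E$ has probability $1/C$. Otherwise $E$ is impossible. Averaging gives the first inequality. The second follows because $A$ and $E$ are disjoint. ∎

Suppose that an alarm costs the proposer $\beta$. Deleting all untipped envelopes then costs only $\beta$, so censorship resistance in FPR's sense stays low. But removing a bid *unnoticed* with probability $p$ costs at least $(C-1)\beta p$ in expectation. Only unnoticed censorship helps a bidder who wants the good.

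## 4. Modelling the Auction

There is one good, and bidders $0,1,\dots,n$ have private values $v_i\in[0,1]$, with $n\ge1$. Bidders $1,\dots,n$ are called honest, and bidder 0 can bribe the proposer. All players are risk neutral with quasilinear utility. The game is FPR's with decoys and copies added.

1. The seller commits to a second-price auction with reserve $r$, to $D$ decoys and to a bonus $\beta\ge0$. She submits the decoys.
2. Each honest bidder chooses a bid and a tip, and submits $L$ copies, each with that tip.
3. Bidder 0 sees the list of tips, submits his own bid, and makes the proposer a take-it-or-leave-it offer to delete a set of positions.
4. The proposer accepts or refuses, accepting when indifferent.
5. If there is no alarm, the auction runs on the included bids and the seller pays the proposer $\beta$. Otherwise there is no sale and no bonus.

The smallest acceptable bribe is the sum of the deleted tips plus $\beta$ times the probability of an alarm. Bidder 0 therefore maximizes the joint payoff of himself and the proposer. We treat the two as a single player, the *coalition*. Whatever it deletes, bidding $v_0$ is optimal for it, and additional bids would not help.

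We say that the auction is *restored* if it has a perfect Bayesian equilibrium in which, on path, everyone bids truthfully, nobody tips and nothing is deleted. The seller then earns the usual second-price revenue less $\beta$, and tips reveal nothing. After a single bidder deviates to a positive tip, we let the coalition believe that the other bidders have followed their strategies.

**Lemma 2.** *Suppose that, whenever at most one bidder tips, the coalition has a best response that deletes no untipped envelope. Then the auction is restored.*

*Proof.* Let the coalition bid $v_0$ and use such a best response at these histories. Let it use any best response elsewhere. An honest bidder who deviates then faces all rival bids, and may also pay tips or be censored. She cannot exceed her truthful second-price payoff. ∎

## 5. Results

### 5.1 Arbitrary Values

**Proposition 1.** *If $\beta\ge1/(C-1)$, the auction is restored for every $n$, every reserve and every joint distribution of private values in $[0,1]$.*

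*Proof.* Fix the bids and a set $S$ of positions. Compare deleting $S$ with deleting only its tipped positions. The tips collected are the same. If there is no untipped bid, the extra deletions can only cause an alarm.

Otherwise, apply Lemma 1 to a highest untipped bid. Outside $A\cup E$, the highest competing bid is unchanged, and so is the coalition's payoff. On $A$ the coalition loses at least $\beta$, and on $E$ it gains at most 1. Its expected gain is at most $\Pr[E]-\beta\Pr[A]\le0$. Now apply Lemma 2. ∎

The proof works even if the coalition knows every bid, as long as it does not know which envelopes contain them.

### 5.2 Independent Values

With independent values, copies are unnecessary. Let $L=1$, let the honest values be i.i.d. with distribution $F$, and let $v_0$ be independent of them with any distribution on $[0,1]$. If $s\le m$ envelopes are deleted from $m$ bids and $D$ decoys, the probability of no alarm is

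$$\pi_{m,s}=\frac{\binom ms}{\binom{m+D}s}=\prod_{i=1}^{D}\frac{m-s+i}{m+i}\le\Big(\frac m{m+D}\Big)^{s}.\tag{1}$$

Put $B(0,D)=0$ and, for $m\ge1$,

$$B(m,D)=\max_{1\le s\le m}\ \frac1{1-\pi_{m,s}}\int_r^1\Big(\pi_{m,s}F(x)^{m-s}-F(x)^m\Big)^+dx .$$

**Proposition 2.** *In this setting, the auction is restored if $\beta\ge\max\{B(n,D),B(n-1,D)\}$.*

*Proof.* Let $m\in\{n-1,n\}$ be the number of untipped bids. Fix the decision about the tipped bid, if there is one. Let $r'$ be the larger of $r$ and that bid if it is kept, and let $r'=r$ otherwise. Against $k$ remaining untipped bids, bidder 0's expected surplus is $\int_{[r',v_0]}F^k$.

Deleting more than $m$ untipped envelopes always causes an alarm. Deleting $s$ of them, with $1\le s\le m$, changes the coalition's payoff by

$$\int_{[r',v_0]}\big(\pi_{m,s}F^{m-s}-F^m\big)-\beta(1-\pi_{m,s})\le0 .$$

Now apply Lemma 2. ∎

**Corollary 1.** *In the same setting, the auction is restored in each of the following cases.*

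(a) *$F$ is uniform, $r=0$ and $\beta=\frac1n\exp\!\big(-\frac{(D-1)n}{n+D-1}\big)$. In particular, $D=1$ and $\beta=1/n$ suffice.*

(b) *$F$ is any fixed distribution, $D=1$ and $\beta=\beta_n$, for a suitable sequence $\beta_n\to0$.*

(c) *$q=F(r)>0$, $D\ge n(1-q)/q$ and $\beta=0$.*

The calculations are in the appendix. For example, with twenty honest bidders and all values uniform, second-price revenue is about $0.909$. Five decoys protect it with a bonus below $0.002$.

### 5.3 Imperfect Anonymity

Suppose that each envelope independently stays anonymous with probability $\theta>0$. Otherwise its sender is exposed to the coalition.

**Proposition 3.** *Let $\ell\ge1$ be an integer, $L=D\ge2\ell/\theta$ and $\beta>1/\big(\binom{2\ell}{\ell}-1\big)$. Suppose honest bidders bid truthfully without tips. With probability at least $1-(n+1)e^{-\theta L/8}$, every best response of the coalition keeps all the decoys and at least one copy of every bid.*

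*Proof.* By the Chernoff bound and a union bound, with the stated probability every sender has at least $\theta L/2\ge\ell$ anonymous envelopes. Condition on such a pattern of exposures. Deleting an exposed decoy yields 0, while deleting nothing yields at least $\beta$.

So suppose the exposed decoys are kept. Compare any set of deletions with its exposed part, and apply Lemma 1 to the anonymous copies of a highest bid. As in Proposition 1, the gain is at most $\Pr[E]-\beta\Pr[A]$. This is negative if any anonymous envelope is deleted, because then $\Pr[A]>0$. ∎

## 6. The Limits of a Single Block

### 6.1 General Protocols

In an *$(L,D)$-protocol*, with $L\ge1$ and $D\ge0$, the seller draws a secret $\omega$ independently of the values. She may publish part of it, and she submits at most $D$ envelopes determined by it. Each honest bidder submits at most $L$ envelopes with any contents and tips. The coalition sees the shuffled tips, deletes any envelopes, adds any number of its own and orders the block.

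The contract then applies an arbitrary, possibly random, rule to $\omega$ and the block. The rule awards the good to the sender of at most one included envelope other than the seller's. It assigns each included envelope a charge, possibly negative, and pays the proposer a nonnegative amount. The seller's revenue is her net receipts. It equals the winner's value, or zero if there is no sale, minus the sum of the players' payoffs.

Participation is *open*: the coalition can produce any envelope that an honest bidder can. Before the envelopes are sent, each player knows only their own value and the published part of $\omega$.

**Definition 2 (Safety).** A set of envelopes is *safe at $v$* if, for every secret, block and outcome of the rule, its total charge is at most $v$ when it wins the good and at most 0 otherwise. A strategy is safe if it always submits a set that is safe at the player's value. Tips are not restricted.

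In a second-price auction, safety means not bidding above one's value. In general it also rules out fines and forfeitable bonds. Some such condition is needed for a lower bound, since a large enough bond from the proposer could replace the bonus.

A *safe equilibrium* is a Bayes–Nash equilibrium in safe strategies. A *constrained equilibrium* is a profile of safe strategies from which no type has a profitable safe deviation. Every safe equilibrium is a constrained equilibrium. An equilibrium is *symmetric* if all honest bidders use the same strategy. The equilibria of Section 5.2 are safe and symmetric.

### 6.2 Arbitrary Values

A flat bonus is wasteful when values vary widely in scale. The *sharing auction* is the auction of Section 4 with $r=0$, except that the proposer receives a fraction $\alpha$ of the price in place of $\beta$. Ties are broken by position in the block.

**Proposition 4.** *Let $D\ge1$ and $1/C\le\alpha<1$. For every $n$ and every joint distribution of private values, truthful bidding without tips or deletions is a constrained equilibrium of the sharing auction. The seller receives $1-\alpha$ times the second-highest value.*

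*If $\alpha>1/C$ and honest bidders play this way, the seller almost surely receives at least that much under every best response of the coalition, safe or not.*

The second statement matters because a share of the price gives the coalition a reason to overbid, like a toehold in a takeover (Bulow, Huang and Klemperer, 1999). The next result shows that the share $1/C$ cannot be avoided.

**Proposition 5.** *For all $n,L\ge1$, $D\ge0$ and $\delta>0$, there is a finitely supported joint distribution of private values with the following property. In every constrained equilibrium of every $(L,D)$-protocol, expected revenue is at most*

$$1-\binom{nL+D}{L}^{-1}+\delta$$

*times the expected second-highest value, which is positive.*

*Proof.* Fix $\gamma\in(0,1)$ and an integer $J\ge2$. Let $V_j=\gamma^{J-j}$ for $j=1,\dots,J$, and let $Z=\sum_j1/V_j$. In state $j$, which has probability $1/(ZV_j)$, bidders 0 and 1 both have value $V_j$. All other bidders always have value 0. The expected second-highest value is $J/Z$.

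Fix a constrained equilibrium. In state $j$, let $x_j$ be the probability that bidder 0 or bidder 1 gets the good, and let $u_j\ge0$ be the coalition's expected payoff.

In state $j\ge2$ the coalition can deviate as follows. It pads the list with empty positions to length $nL+D$ and deletes a uniformly random set of $L$ positions. It adds the envelopes of a simulated bidder 1 with value $V_{j-1}$. It then reshuffles and applies its own strategy for value $V_{j-1}$ to the result.

Everything the coalition adds belongs to one of two sets that are safe at $V_{j-1}$, and it pays tips only to itself. The deviation is therefore safe. Its payoff is never negative, and is at least $V_j-V_{j-1}$ when an added envelope wins.

For the analysis, assign the empty positions to senders so that each honest bidder has $L$ positions and the seller has $D$. With probability $\binom{nL+D}{L}^{-1}$, independently of all envelopes and of $\omega$, the deleted positions are exactly bidder 1's. Neither the seller nor bidders $2,\dots,n$ know the state. On this event, play is therefore distributed as in state $j-1$, with the coalition acting for both bidders 0 and 1. Hence

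$$u_j\ge\rho\,x_{j-1}V_j,\qquad\text{where }\rho=(1-\gamma)\binom{nL+D}{L}^{-1}.$$

Honest bidders can abstain, so their expected payoffs are nonnegative. Expected revenue $R$ thus satisfies

$$ZR\le\sum_{j=1}^J\Big(x_j-\frac{u_j}{V_j}\Big)\le x_J+(1-\rho)\sum_{j<J}x_j\le J-\rho(J-1).$$

Divide by $J$, and take $\gamma$ small and $J$ large. ∎

Say that $(L,D)$ *guarantees* a fraction $g$ for $n$ if, for every joint distribution of private values, some $(L,D)$-protocol has a constrained equilibrium earning at least $g$ times the expected second-highest value. The protocol may depend on the distribution, although the sharing auction does not.

**Corollary 2.** *For $L,D\ge1$, the largest fraction that $(L,D)$ guarantees for all $n$ is exactly*

$$1-1\Big/\binom{L+D}{L}.$$

*For each fixed $n$ and $\varepsilon\in(0,1)$, the least number of envelopes $M=nL+D$ that guarantees $1-\varepsilon$ satisfies*

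$$n\max\Big\{1,\frac{\ln(1/\varepsilon)}{\ln(en)}\Big\}\le M\le2n\Big\lceil\frac{\ln(1/\varepsilon)}{\ln(n+1)}\Big\rceil .$$

*Proof.* The first claim combines Proposition 4 with the case $n=1$ of Proposition 5. For the upper bound on $M$, take $D=nL$ and use $\binom{(n+1)L}{L}\ge(n+1)^L$. For the lower bound, $M\ge n$, and Proposition 5 gives

$$1/\varepsilon\le\binom ML\le(eM/L)^L\le(en)^{M/n}.$$

The last step holds because $L\le M/n$ and $x\mapsto(eM/x)^x$ increases on $(0,M]$. ∎

In particular, $O(n)$ envelopes suffice to lose only an inverse-polynomial fraction of revenue.

### 6.3 Independent Values

Now let $L=1$, and let all $n+1$ values be i.i.d. from $F$, which has a continuous positive density $f$ on $[0,1]$. Let $U_i(v)$ and $x_i(v)$ be player $i$'s interim payoff and winning probability, where player 0 is the coalition. Write $\psi(v)=v-(1-F(v))/f(v)$. Myerson (1981) shows that in every Bayes–Nash equilibrium

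$$U_i(v)=U_i(0)+\int_0^vx_i,\qquad R=\sum_{i=0}^n\mathbb E\big[\psi(v_i)x_i(v_i)\big]-\sum_{i=0}^nU_i(0).\tag{2}$$

Here $U_i(0)\ge0$, since a player can submit nothing. Both of the remaining lower bounds come from one deviation, which we analyze in the appendix.

**Lemma 3.** *Consider a symmetric safe equilibrium of a $(1,D)$-protocol. Suppose that, almost surely, the highest value wins whenever it exceeds $r$. Then for all $1\le s\le n$ and $r\le z<v\le1$,*

$$U_0(v)\ge\pi_{n,s}\,F(z)^{n-s}\,(v-z).$$

Call $F$ *regular* if $\psi$ is strictly increasing. By (2), the optimal revenue is then that of a second-price auction with reserve $r=\psi^{-1}(0)$.

**Proposition 6.** *Let $F$ be regular, $r=\psi^{-1}(0)$ and $q=F(r)$. Some $(1,D)$-protocol has a symmetric safe equilibrium with Myerson's optimal revenue if and only if*

$$D\ge n\,\frac{1-q}{q}.$$

*Proof.* Sufficiency is Corollary 1(c). Conversely, by (2), optimal revenue requires that $U_0(0)=0$. It also requires that, almost surely, the good goes to the highest value if that value exceeds $r$ and is unsold otherwise. So $U_0(v)=\int_r^vF^n$ for $v>r$. Lemma 3 with $s=1$ and $z=r$ gives

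$$\frac1{v-r}\int_r^vF^n\ge\frac n{n+D}\,q^{n-1}.$$

Letting $v\downarrow r$ yields $q\ge n/(n+D)$, as required. ∎

A seller may instead want the highest value always to win. With uniform values and no threat of censorship, she would earn $n/(n+2)$. Let $c(n,D)$ be the infimum of the shortfall from this amount, over all efficient symmetric safe equilibria of $(1,D)$-protocols.

**Proposition 7.** *Let values be i.i.d. uniform on $[0,1]$. Then $c(n,0)\ge n/(n+1)$, so without decoys efficiency requires a deficit. With one decoy, $n\,c(n,1)\to1$. For every fixed $D\ge1$,*

$$(1-e^{-1})\,e^{-D-2\sqrt D}\le\liminf_{n\to\infty}n\,c(n,D)\le\limsup_{n\to\infty}n\,c(n,D)\le e^{1-D}.$$

## 7. Discussion

The proposer in our auctions keeps complete control over the block. That control has little value to a briber who cannot tell the messages he wants to delete from those he needs to keep. Within FPR's threat model, anonymity can therefore take the place of competition among proposers.

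### 7.1 Decoys in Practice

Timing, network origin and the funding of an envelope can all identify its sender. Proposition 3 tolerates independent leaks, but not a leak that exposes all of one sender's envelopes together. We also assume reliable delivery, since a decoy lost in transit would cancel the sale.

Two further restrictions are shared with FPR. First, envelopes carry no base fee. With such a fee, bidders would be tempted to send fewer than $L$ copies. Second, the coalition neither bargains with honest bidders nor commits to threats. Decoys do not address a proposer who can credibly threaten to cancel the sale unless he is paid.

### 7.2 Future Directions

For a known $n\ge2$, we locate the least worst-case fraction of revenue lost between $1/\binom{nL+D}{L}$ and $1/\binom{L+D}{L}$. This determines the required block space up to a constant factor, but leaves the exact fraction open. It would also be useful to find the best rule when the contract must tolerate some missing decoys.

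## References

Alpos, O., L. Heimbach, K. Nayak and S. Wadhwa (2026). "Censorship-Resistant Sealed-Bid Auctions on Blockchains." arXiv:2606.14939.

Babel, K., et al. (2026). "Cadence: Extreme Pipelining with Multiple Concurrent Proposers." arXiv:2607.02275.

Berger, B., E. W. Felten, A. Mamageishvili and B. Sudakov (2025). "Economic Censorship Games in Fraud Proofs." arXiv:2502.20334.

Bulow, J., M. Huang and P. Klemperer (1999). "Toeholds and Takeovers." *Journal of Political Economy* 107(3).

Buterin, V. (2015). "The Problem of Censorship." Ethereum Foundation Blog.

Danezis, G., and L. Sassaman (2003). "Heartbeat Traffic to Counter (n−1) Attacks." *WPES*.

Fox, E., M. M. Pai and M. Resnick (2023). "Censorship Resistance in On-Chain Auctions." arXiv:2301.13321.

Garimidi, P., J. Neu and M. Resnick (2025). "Multiple Concurrent Proposers: Why and How." arXiv:2509.23984.

Khazaei, S., T. Moran and D. Wikström (2012). "A Mix-Net from Any CCA2 Secure Cryptosystem." *ASIACRYPT*.

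Kwon, A., H. Corrigan-Gibbs, S. Devadas and B. Ford (2017). "Atom: Horizontally Scaling Strong Anonymity." *SOSP*.

Liu, J., A. Rubinstein, E. N. Tas, S. M. Weinberg and Q. Zhang (2026). "Single-Item Auctions with a Monopolist Intermediary." arXiv:2605.21934.

Myerson, R. B. (1981). "Optimal Auction Design." *Mathematics of Operations Research* 6(1).

Saraf, A., I. Kaklamanis, S. Wadhwa and F. Elsheimy (2026). "Price of Censorship: Censorship Resistance and Throughput under Rational Concurrent Proposers." arXiv:2607.16995.

Stouka, A.-P., J. Ma and T. Thiery (2025). "Multiple Proposer Transaction Fee Mechanism Design: Robust Incentives Against Censorship and Bribery." arXiv:2505.13751.

Tyagi, N., A. Arun, C. Freitag, R. Wahby, J. Bonneau and D. Mazières (2023). "Riggs: Decentralized Sealed-Bid Auctions." IACR ePrint 2023/1336.

## Appendix A. Omitted Proofs

### A.1 Proof of Corollary 1

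(a) Fix $1\le s\le m$, and write $\pi=\pi_{m,s}$ and $\sigma=s/(m+1)$. The function $\pi x^{m-s}-x^m$ changes sign at $x=\pi^{1/s}$, so

$$\int_0^1(\pi x^{m-s}-x^m)^+dx=\frac{\pi^{1/\sigma}}{m+1}\cdot\frac{\sigma}{1-\sigma}.$$

The first factor of the product in (1) is $1-\sigma$, and each other factor is at most $e^{-s/(m+D)}$. Hence $1-\pi\ge\sigma$ and

$$\pi^{1/\sigma}\le(1-\sigma)\exp\Big(-\frac{(D-1)(m+1)}{m+D}\Big).$$

It follows that

$$B(m,D)\le\frac1{m+1}\exp\Big(-\frac{(D-1)(m+1)}{m+D}\Big).$$

This bound decreases in $m$ and equals the stated bonus at $m=n-1$.

(b) Let $j=m+1-s$, so that $\pi_{m,s}=j/(m+1)$. With $y=F(x)$, the integrand in $B(m,1)$, including the factor $1/(1-\pi_{m,s})$, is

$$g=\frac{\big(jy^{j-1}-(m+1)y^m\big)^+}{s}\le\frac{jy^{j-1}(1-y^s)}{s}.$$

It vanishes at $y=1$. For $y<1$, comparison with the series $\sum_{i\ge1}y^{i-1}$ and $\sum_{i\ge1}iy^{i-1}$ gives

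$$jy^{j-1}\le\frac1{1-y},\qquad j^2y^{j-1}\le\frac2{(1-y)^2}.$$

Since $1-y^s\le\min\{1,s(1-y)\}$, we get $g\le1$, $sg\le1/(1-y)$ and $jg\le2/(1-y)$. As $s+j=m+1$,

$$B(m,1)\le\int_{\{x\in[0,1]:\,F(x)<1\}}\min\Big\{1,\frac3{(m+1)(1-F(x))}\Big\}\,dx.$$

The right side tends to 0 by dominated convergence.

(c) For $m\le n$ and $x\ge r$ we have $m/(m+D)\le q\le F(x)$. By (1), $\pi_{m,s}\le F(x)^s$, so $B(m,D)=0$. ∎

### A.2 Proof of Proposition 4

Let the coalition include everything and bid $v_0$, whatever it observes. Honest bidders then face an ordinary second-price auction and have no profitable deviation.

For the coalition, fix $v_0$ and condition all expectations on it. Let $b_1\ge b_2$ be the two highest honest bids, with $b_2=0$ if $n=1$. Additional bids below the coalition's highest can only raise the price when it wins, and abstaining is no better than bidding 0. So it suffices to consider a single bid $y$. The coalition prefers to win a tie when $y\le v_0$ and to lose it otherwise, and it can arrange either by ordering the block.

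Let $u(y)$ be its payoff and $p(y)$ the price when nothing is deleted. Then

$$u(y)\le(v_0-b_1)^++\alpha p(y),\quad\text{with equality at }y=v_0.\tag{3}$$

Considering the cases $v_0\ge b_1$ and $v_0<b_1$ separately gives

$$u(v_0)\ge\alpha\max\{v_0,b_2\}.\tag{4}$$

Let $W\ge0$ be the supremum of $\mathbb E[u(y)]$ over the permitted bids. These are either all bids or the safe bids $y\le v_0$.

Now suppose the coalition deletes a set of positions and bids $y$. Define $A$ and $E$ as in Lemma 1 for the highest honest bid, breaking ties by index. Let $G$ be the complement of $A\cup E$. By symmetry of the shuffle, these events are independent of the values.

On $A$ the payoff is 0. On $G$ the highest honest bid survives and the second-highest can only fall, so the payoff is at most $u(y)$. On $E$ the payoff is at most $\max\{v_0,b_2\}$, which by (4) is at most $u(v_0)/\alpha$. By Lemma 1, the expected payoff is therefore at most

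$$\Big(\Pr[G]+\frac{1-\Pr[G]}{\alpha C}\Big)W\le W.\tag{5}$$

Since $p$ is nondecreasing, (3) shows that $W=\mathbb E[u(v_0)]$ when only safe bids are permitted. This proves the first statement.

For the second statement, permit all bids and let $\alpha>1/C$. If $W=0$, then (4) shows that the second-highest value is almost surely 0, and there is nothing to prove. If $W>0$, any deletion makes $\Pr[G]<1$, so (5) is strict and a best response deletes nothing. A bid $y\ge v_0$ gives $p(y)\ge p(v_0)$. By (3), a bid $y<v_0$ can be optimal only if $p(y)=p(v_0)$ almost surely. Since $p(v_0)$ is the second-highest value, the claim follows. ∎

### A.3 Proof of Lemma 3

By continuity we may assume $z>0$. Fix $z'\in(z,v)$.

An honest bidder with value above $z$ almost surely sends an envelope. Otherwise, by independence of values, there would be a positive probability that she sends nothing while her value is the highest and exceeds $r$. This contradicts the assumed allocation.

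The coalition with value $v$ can deviate as follows.

1. It pads the list to $n+D$ positions and deletes a uniformly random set of $s$ positions.
2. For each deleted envelope, it simulates an honest bidder whose value is drawn from $F$ conditioned on $[0,z]$. It adds that bidder's envelope, if there is one.
3. It reshuffles, draws $y$ from $F$ conditioned on $(z,z')$, and applies its equilibrium strategy for value $y$.

Every set of envelopes it adds is safe at a value below $v$, so its payoff is never negative.

For the analysis, assign the empty positions so that each honest bidder has one position and the seller has $D$. Let $H$ be the event that none of the seller's positions is deleted and that the $n-s$ bidders whose positions remain all have values at most $z$. Then

$$\Pr[H]=\pi_{n,s}F(z)^{n-s}.$$

Form a *hybrid profile* of values and envelopes by replacing each bidder whose envelope was deleted with a simulated bidder. By symmetry, it does not matter which simulated bidder replaces which real one. On $H$, the list used in step 3 is a fresh shuffle of the hybrid profile's envelopes and all of the seller's. Almost surely on $H$, every value in the hybrid profile is at most $z$, because this also holds for bidders who sent nothing.

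For each fixed set of replaced bidders, the joint law of $\omega$, the hybrid profile and $y$ is absolutely continuous with respect to the equilibrium law of $\omega$, the honest profile and $v_0$. There are finitely many such sets, so the same is true for the random set that is actually replaced. Events of probability zero in equilibrium therefore have probability zero for the hybrid profile.

Since $y>z\ge r$, the assumed allocation implies that, almost surely on $H$, an envelope added in step 3 wins. By safety, the coalition's payoff is then at least $v-z'$. Thus $U_0(v)\ge\Pr[H](v-z')$. Let $z'\downarrow z$. ∎

### A.4 Proof of Proposition 7

The upper bounds follow from Corollary 1(a).

For the lower bounds, (2) shows that the shortfall in an efficient equilibrium is $\sum_iU_i(0)\ge U_0(0)$. It also gives $U_0(v)=U_0(0)+v^{n+1}/(n+1)$. Lemma 3 with $r=0$ then yields

$$c(n,D)\ge\pi_{n,s}\,z^{n-s}(v-z)-\frac{v^{n+1}}{n+1}\qquad(1\le s\le n,\ \ 0\le z<v\le1),\tag{6}$$

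where $0^0=1$.

For $D=0$, take $s=n$, $z=0$ and $v=1$ to get $c(n,0)\ge n/(n+1)$.

For $D=1$, take $s=n$, $z=0$ and $v=1-n^{-1/2}$. Then $(n+1)\,c(n,1)\ge v-v^{n+1}\to1$.

For fixed $D\ge1$, let $a=D+2\sqrt D+2$. For large $n$, take $z=1-a/n$, $v=z+1/n$ and $s=n-\lfloor nD/a\rfloor$. By (1), $\pi_{n,s}\to(D/a)^D$. Also $z^{n-s}\to e^{-D}$ and $v^{n+1}\to e^{1-a}$. So (6) gives

$$\liminf_{n\to\infty}n\,c(n,D)\ge(D/a)^De^{-D}-e^{1-a}.$$

With $w=2/\sqrt D$ we have $a/D=1+w+w^2/2\le e^w$, so $(D/a)^D\ge e^{-2\sqrt D}$. The right side is therefore at least $(1-e^{-1})e^{-D-2\sqrt D}$. ∎
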